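# How large a network can be simulated from an estimated graphon?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graphon fitted to a network with $N$ nodes can be used to simulate networks with $m$ nodes. We ask how large $m$ can be before the simulated law separates from the true one. We consider canonical graphons that are bounded away from 0 and 1 and whose degree function has slope bounded below. For Lipschitz graphons, the minimax squared Hellinger risk has order $\min\{1,m^{3/2}/N\}$. Uniformly faithful simulation is therefore possible exactly when $m=o(N^{2/3})$, and a degree-sorted histogram achieves it. A second derivative does not improve the rate. With $s\ge2$ bounded derivatives, the threshold is $N^{s/(s+1)}$ up to logarithmic factors. The singular value thresholding estimator of Yang, Han and Airoldi fails, in the worst case over twice differentiable graphons, once $m\gg N^{2/5}$.

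## 1 INTRODUCTION

Fitted network models are often used to generate new networks. For an exchangeable graph model (ExGM), this calls for an estimate of the graphon as a function. Yang, Han and Airoldi (2014) make the case for such estimates, pointing to prediction, model comparison and Monte Carlo testing. Building on Bickel and Chen (2009), they target the canonical graphon, whose degree function is increasing. Their USVT-A estimator combines singular value thresholding with degree sorting, and it is consistent in $L^2$ when the canonical graphon is continuous.

Consistency ensures that simulated graphs of a fixed size have nearly the right law. Larger graphs expose finer errors. Here we determine how far the guarantee can be extended, by any method, as the simulated graph grows.

**Contributions.** Our three results concern graphons bounded away from 0 and 1 whose degree function has slope bounded below.

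First, we find the minimax rate for estimating the law of an $m$-node graph when the graphon has one or two bounded derivatives. The threshold is $m\asymp N^{2/3}$. Heuristically, an $m$-node graph locates each latent variable to within $m^{-1/2}$, so it resolves about $\sqrt m$ types of node. Their frequencies can be learned with squared Hellinger error $\sqrt m/N$, and each of the $m$ nodes incurs this error. The main work is to show that nothing else costs more. Combining known $L^2$ rates with an edge-by-edge comparison reaches only $m=o(\sqrt{N/\log N})$.

Second, for every integer $s\ge2$ we show that no method works beyond $N^{s/(s+1)}$ on graphons with $s$ bounded derivatives. We attain this size up to logarithmic factors.

Third, we construct twice differentiable graphons on which simulation from USVT-A fails beyond $N^{2/5}$.

**Outline.** Section 2 states the problem and Section 3 defines the estimator. Section 4 proves the minimax rate. Section 5 treats smoother graphons and USVT-A. Section 6 gives the consequences for testing, and Section 7 discusses earlier work.

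## 2 SIMULATION FROM A FITTED ExGM

### 2.1 Basic setup

Let $\mu$ be a probability measure on a set $\Omega$, and let $w:\Omega^2\to[0,1]$ be symmetric. Draw types $z_1,\dots,z_m$ independently from $\mu$, and join each pair $i<j$ independently with probability $w(z_i,z_j)$. We write $Q(\mu,w)$ for the law of the resulting graph $G$. The types are not observed.

For a graphon $W$, let $P_W^m=Q(\mathrm{Unif}[0,1],W)$ and $g(u)=\int_0^1W(u,v)\,dv$. The data are an adjacency matrix $A\sim P_W^N$, with latent variables $U_1,\dots,U_N$.

**Definition 1 (Smooth degree-identifiable graphons).** Fix $L\ge6$ and an integer $s\ge1$. The class $\mathcal W_s$ consists of the graphons whose partial derivatives of orders $0,\dots,s-1$ are $L$-Lipschitz in each argument, and which satisfy
$$1/L\le W\le1-1/L,\qquad g(v)-g(u)\ge(v-u)/L\quad\text{for }u<v.$$

Yang et al. distinguish estimation of the probability matrix (P1) from estimation of the graphon (P2). We add a third problem.

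**Estimation problem 3 (P3).** From $A$, construct a law $\hat Q$ on $m$-node graphs that is close to $P_W^m$.

We use the total variation distance $\mathrm{TV}$ and the squared Hellinger distance $H^2(P,Q)=\sum_G(\sqrt{P(G)}-\sqrt{Q(G)})^2$. They satisfy $H^2/2\le\mathrm{TV}\le H$. Our lower bounds allow any $\hat Q$. Our upper bounds use $\hat Q=P^m_{\hat W}$ for an estimated graphon $\hat W$.

**Remark 1.** The distance is computed given $A$ and then averaged, because repeated simulations all come from the same fit. An induced subgraph of $A$ has the right marginal law, but that alone does not solve P3.

### 2.2 Conventions and standard bounds

Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on $L$ and $s$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-C})$ for every $C$. Since $H^2\le2$, such complements are negligible in all our upper bounds.

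Revealing the types and using subadditivity of $H^2$ gives
$$H^2\big(Q(\mu,w),Q(\mu',w)\big)\le mH^2(\mu,\mu'),\qquad H^2\big(Q(\mu,w),Q(\mu,w')\big)\lesssim m^2\|w-w'\|^2_{L^2(\mu\otimes\mu)}.\tag{1}$$
The second bound requires one of the two kernels to be bounded away from 0 and 1.

Suppose that a random law $Q$ is a function of independent variables, and that $Q^{(l)}$ results from resampling the $l$-th one. Then
$$\mathbb EH^2(Q,\mathbb EQ)\le\sum_l\mathbb EH^2(Q,Q^{(l)}).\tag{2}$$
Indeed, convexity bounds the left side by $\mathbb EH^2(Q,Q')=2\sum_G\operatorname{Var}\sqrt{Q(G)}$, where $Q'$ is an independent copy. Now apply the Efron–Stein inequality to each term.

## 3 A THREE-STEP HISTOGRAM ESTIMATOR

We use the sorted histogram of Chan and Airoldi (2014), with sample splitting and without their total variation smoothing. Put $K=\lfloor\sqrt{N/2}\rfloor$ and $n=K^2$.

**Step 1: Splitting.** Let $S=\{1,\dots,n\}$. For $i\in S$, let $D_i$ be the proportion of nodes outside $S$ that are adjacent to $i$.

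**Step 2: Sorting.** Sort $S$ by $D_i$, breaking ties by index. Cut it into consecutive blocks $S_1,\dots,S_K$ of size $K$.

**Step 3: Averaging.** Let $\hat B_{ab}$ be the mean of $A_{ij}$ over $i\in S_a$, $j\in S_b$, $i\ne j$. Let $\hat W$ be the step function with these values on the regular $K\times K$ grid.

The estimator does not depend on $m$ or $L$, and it takes $O(N^2)$ operations.

## 4 THE MINIMAX RATE

Our main result shows that this estimator is optimal for P3.

**Theorem 1 (Minimax rate).** *Let $s\in\{1,2\}$. For all sufficiently large $m$ and $N$,*
$$\inf_{\hat Q}\sup_{W\in\mathcal W_s}\mathbb EH^2(\hat Q,P^m_W)\asymp\sup_{W\in\mathcal W_s}\mathbb EH^2(P^m_{\hat W},P^m_W)\asymp\min\Big\{1,\frac{m^{3/2}}N\Big\}.$$

The entries of $\hat B$ carry noise of order $N^{-1/2}$, so (1) is useless beyond $m=\sqrt N$. Two lemmas replace it. The first controls block averaging, and the second controls the effect of one observation.

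### 4.1 Two comparison lemmas

**Lemma 1 (Coarsening).** *Let $(X_i,Z_i)$ be i.i.d. pairs with marginal laws $\mu$ and $\pi$. Let $w$ and $B$ be kernels with $1/L\le B\le1-1/L$, and put $\Delta=w(X_1,X_2)-B(Z_1,Z_2)$. If $m\|\Delta\|_\infty^2\le1$, then*
$$H^2\big(Q(\mu,w),Q(\pi,B)\big)\lesssim m^2\,\mathbb E\big(\mathbb E[\Delta\mid Z_1,Z_2]\big)^2+m^3\,\mathbb E\Delta^4.$$

*Proof.* Compare the two joint laws of $(Z,G)$. Let $X_i'$ be a conditionally independent copy of $X_i$ given $Z_i$. Define $\Delta_{ij}$ and $\Delta'_{ij}$ from the two copies, and put $\kappa_{ij}=\Delta_{ij}\Delta'_{ij}/(B(1-B))(Z_i,Z_j)$. Expanding the squared likelihood ratio gives
$$1+\chi^2=\mathbb E\prod_{i<j}(1+\kappa_{ij})\le\mathbb E\exp\sum_{i<j}\kappa_{ij},$$
since all factors are nonnegative.

Following Hoeffding (1963), write the sum as $t=\binom m2/\lfloor m/2\rfloor\le m$ times an average of sums over maximum matchings. Jensen's inequality bounds the right side by $(\mathbb Ee^{t\kappa_{12}})^{\lfloor m/2\rfloor}$. Since $|t\kappa_{12}|\lesssim1$,
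$$\mathbb Ee^{t\kappa_{12}}\le1+t\,\mathbb E\kappa_{12}+Ct^2\,\mathbb E\kappa_{12}^2.$$
Here $0\le\mathbb E\kappa_{12}\lesssim\mathbb E(\mathbb E[\Delta\mid Z_1,Z_2])^2$ and $\mathbb E\kappa_{12}^2\lesssim\mathbb E\Delta^4$. Conclude with $H^2\le\min\{2,\chi^2\}$. ∎

**Definition 2 (Regular model).** For $\Omega\subset\mathbb R$, put $V_a=\{x\in\Omega:|x-a|\le m^{-1/2}\}$. We call $(\mu,w)$ regular if $1/(2L)\le w\le1-1/(2L)$ and
$$\mu(V_a)\gtrsim m^{-1/2},\qquad|w(x,y)-w(a,y)|\lesssim m^{-1/2}\qquad(a,y\in\Omega,\ x\in V_a).$$

**Lemma 2 (Sensitivity).**

*(i) If $(\mu,w)$ and $(\mu',w)$ are regular on the same $\Omega$, then*
$$H^2\big(Q(\mu,w),Q(\mu',w)\big)\lesssim m^{3/2}\,\mathrm{TV}(\mu,\mu')^2.$$

*(ii) Let $\pi$ be uniform on $K$ points. If $(\pi,B)$ and $(\pi,B')$ are regular and differ only in the entry $B_{ab}=B_{ba}$, by $\delta$, then*
$$H^2\big(Q(\pi,B),Q(\pi,B')\big)\lesssim m^3K^{-4}\delta^2.$$

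*Proof.* Join the two parameters by a line segment, along which regularity is preserved. Then $H\le\frac12\int_0^1\sqrt{I_t}\,dt$, where $I_t=\sum_G\dot Q_t(G)^2/Q_t(G)$.

Fix a point $(\mu,w)$ of the segment, and let $p(G\mid z)$ be the likelihood given the types. By Cauchy–Schwarz, any representation
$$\dot Q_t(G)=\int p(G\mid z)\,Y(z,G)\,d\mu^m(z)\quad\text{implies}\quad I_t\le\mathbb EY^2.\tag{3}$$
We choose $Y$ so that every node with type in $V_a$ stands in for a node of type $a$. Put $w_{ij}=w(z_i,z_j)$ and
$$\omega_a=\frac{1_{V_a}}{\mu(V_a)},\qquad\xi_{ij}=\frac{G_{ij}-w_{ij}}{w_{ij}(1-w_{ij})},\qquad d^a_{ij}=w(a,z_j)-w_{ij}.$$
Given $z$, the $\xi_{ij}$ with $i<j$ are independent, centered and bounded. Also $\mathbb E\omega_a(z_i)=1$ and $\omega_a\lesssim\sqrt m$, and $|d^a_{ij}|\lesssim m^{-1/2}$ whenever $\omega_a(z_i)\ne0$. Changing $z_i$ to $a$ multiplies the likelihood of the pair $ij$ by $1+d^a_{ij}\xi_{ij}$.

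(i) Let
$$Y_i^a=\omega_a(z_i)\prod_{l\ne i}(1+d^a_{il}\xi_{il}).$$
Then $\int p(G\mid z)Y_i^a\,d\mu^m$ is the probability of $G$ given $z_i=a$. Let $\nu$ be the difference of the endpoint measures, which has total mass zero. Then (3) holds with $Y=\int\sum_i(Y_i^a-1)\,\nu(da)$.

We have $\mathbb EY_i^a=1$ and $\mathbb E(Y_i^a)^2\lesssim\sqrt m\,(1+C/m)^m\lesssim\sqrt m$. For $i\ne j$, the two products share only the pair $ij$, so $\mathbb EY_i^aY_j^a=1+O(1/m)$. Hence $\operatorname{Var}\sum_iY_i^a\lesssim m^{3/2}$, and Minkowski's inequality proves (i).

(ii) For $i\ne j$, let
$$Y_{ij}=\omega_a(z_i)\,\omega_b(z_j)\,\xi_{ij}\prod_{l\ne i,j}(1+d^a_{il}\xi_{il})(1+d^b_{jl}\xi_{jl}).$$
The likelihood of the pair $ij$, multiplied by $\xi_{ij}$, equals $2G_{ij}-1$. This is its derivative in the edge probability. Thus (3) holds with $Y=\delta K^{-2}\sum_{i\ne j}Y_{ij}$, halved if $a=b$.

The expectation $\mathbb E[Y_{ij}Y_{i'j'}\mid z]$ factorizes over pairs of nodes. The pairs other than $ij$ and $i'j'$ contribute at most $(1+C/m)^{2m}\lesssim1$ in absolute value. After averaging over $z$, the weights $\omega$ contribute $O(\sqrt m)$ for each shared node. There are three cases.

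- If $\{i,j\}$ and $\{i',j'\}$ are disjoint, then $\xi_{ij}$ occurs only once and the term vanishes.
- If they share one node, each of the two distinguished pairs contributes $O(m^{-1/2})$. There are $O(m^3)$ such terms, each $O(m^{-1/2})$.
- If they coincide, there are $O(m^2)$ terms, each $O(m)$.

The total is $O(m^3)$. ∎

### 4.2 Proof of the upper bound

We may assume $W\in\mathcal W_1$ and $m\le N^{2/3}$. Then
$$m^3N^{-2}+m^2N^{-7/5}\lesssim m^{3/2}/N,\qquad N^{-2/5}=o(m^{-1/2}).$$

Identify the block index $a$ with the point $a/K$, and let $\pi$ be uniform on these points. Any model on these points is regular if its masses are at least $1/(2K)$ and its entries are within $O(N^{-2/5})$ of $W(a/K,b/K)$. We use four auxiliary objects:

- $B_{ab}$, the average of $W$ over the $(a,b)$ cell of the grid;
- $\mu_n$, the empirical law of $U_1,\dots,U_n$;
- $\hat\pi$, the empirical law of their bins $Z_i=\lceil KU_i\rceil$;
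- $\bar B_{ab}$, the mean of $W(U_i,U_j)$ over $i\in S_a$, $j\in S_b$, $i\ne j$.

It suffices to show that $\mathbb EH^2\lesssim m^{3/2}/N$ for each link of the chain
$$P_W^m\overset{1}{\longleftrightarrow}Q(\pi,B)\overset{2}{\longleftrightarrow}Q(\hat\pi,B)\overset{3}{\longleftrightarrow}Q(\mu_n,W)\overset{4}{\longleftrightarrow}Q(\pi,\bar B)\overset{5}{\longleftrightarrow}Q(\pi,\hat B)=P^m_{\hat W}.$$

**Link 1.** Apply Lemma 1 to a uniform variable and its bin. The conditional mean of $\Delta$ vanishes and $|\Delta|\lesssim1/K$. Hence $H^2\lesssim m^3/N^2$.

**Link 2.** By Chernoff's bound, the event $E=\{\max_a|K\hat\pi_a-1|\le N^{-1/5}\}$ holds w.o.p. Resampling one $U_i$ moves $\hat\pi$ by at most $1/n$ in total variation. So (2) and Lemma 2(i) give
$$\mathbb EH^2\big(Q(\hat\pi,B),\mathbb EQ(\hat\pi,B)\big)\lesssim n\cdot m^{3/2}/n^2.$$

To compare the mean law with $Q(\pi,B)$, it suffices to compare the type laws $\mathbb E[\hat\pi^{\otimes m}\mid E]$ and $\pi^{\otimes m}$. Let primes denote an independent copy. Then
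$$1+\chi^2=\mathbb E\Big[\Big(1+\frac1n\sum_{i\le n}(K\hat\pi'_{Z_i}-1)\Big)^m\Bigm|E,E'\Big]\le\mathbb P(E)^{-2}\exp\Big(\frac{m^2N^{-2/5}}{2n}\Big).$$
For the inequality, drop the indicator of $E$, use $1+x\le e^x$, and apply Hoeffding's lemma given $\hat\pi'$. On $E'$ the summands are independent, centered and bounded by $N^{-1/5}$. Thus $\chi^2\lesssim m^2N^{-7/5}$.

**Link 3.** Given the $U_i$, apply Lemma 1 to a draw from $\mu_n$ and its bin. Again $|\Delta|\lesssim1/K$. The conditional mean of $\Delta$ in bins $(a,b)$ is the average of $W(U_i,U_j)-B_{ab}$ over $n_an_b$ pairs, where $n_a=n\hat\pi_a$.

Given the bins, the terms with $i\ne j$ are centered, and terms with disjoint indices are independent. The average therefore has second moment $O(K^{-2}(1/n_a+1/n_b))$, including the diagonal terms when $a=b$. Summing over nonempty bins with weights $n_an_b/n^2$ gives $O(K^{-3})$. So $\mathbb EH^2\lesssim m^2N^{-3/2}+m^3N^{-2}$.

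**Link 4.** For $i\in S_a$, put $e_i=|U_i-a/K|$. If $i$ has rank $t$ in Step 2, the slope condition gives
$$e_i\le L|g(U_i)-D_i|+L|D_{(t)}-g(U_{(t)})|+|U_{(t)}-t/n|+1/K.$$
Given $U_i$, the variable $D_i$ is a binomial proportion with mean $g(U_i)$ and at least $N/2$ trials. Sorting is a contraction in $\ell^4$ and in $\ell^\infty$, so in these norms the second term is controlled by the first. Standard bounds for binomials and uniform order statistics now give
$$\mathbb E\,\frac1n\sum_ie_i^4\lesssim N^{-2},\qquad\max_ie_i\lesssim N^{-2/5}\ \text{ w.o.p.}\tag{4}$$

If $\bar e_a$ is the mean of $e_i$ on $S_a$, then $|\bar B_{ab}-W(a/K,b/K)|\le L(\bar e_a+\bar e_b)$. Apply Lemma 1 to a uniform index in $S$ and its block. We have $|\Delta|\le L(e_i+e_j+\bar e_a+\bar e_b)$, so (4) controls both its supremum and its fourth moment. Its conditional mean vanishes for $a\ne b$ and is at most $1/K$ in absolute value for $a=b$. Again $\mathbb EH^2\lesssim m^2N^{-3/2}+m^3N^{-2}$.

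**Link 5.** Condition on all latent variables and on the edges leaving $S$, and assume the second bound in (4). The edges inside $S$ remain independent. The errors $\eta_{ab}=\hat B_{ab}-\bar B_{ab}$, $a\le b$, are then independent, centered and sub-Gaussian with variance proxy $v\lesssim1/N$. In particular $(\pi,\hat B)$ is regular w.o.p.

Resampling one of the $O(K^4)$ edges changes one entry by $O(K^{-2})$. By (2) and Lemma 2(ii),
$$\mathbb EH^2\big(Q(\pi,\hat B),\mathbb EQ(\pi,\hat B)\big)\lesssim K^4\cdot m^3K^{-8}\lesssim m^3N^{-2}.$$

To compare the mean law with $Q(\pi,\bar B)$, reveal the $m$ simulated types. Let $t_{ab}$ count the pairs of nodes with types $\{a,b\}$. Each type has expected count $O(N^{1/6})$, so w.o.p. all counts are at most $N^{1/4}$ and all $t_{ab}\le\sqrt N$. Given such types,
$$1+\chi^2=\prod_{a\le b}\mathbb E\Big(1+\frac{\eta_{ab}\eta'_{ab}}{\bar B_{ab}(1-\bar B_{ab})}\Big)^{t_{ab}}\le\exp\Big(\frac C{N^2}\sum_{a\le b}t_{ab}^2\Big)\le\exp(Cm^2N^{-3/2}).$$
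We used $\mathbb Ee^{\lambda\eta\eta'}\le\mathbb Ee^{\lambda^2v\eta^2/2}\le(1-\lambda^2v^2)^{-1/2}$ for $\lambda v<1$. This completes the upper bound. ∎

### 4.3 Proof of the lower bound

We use a version of the usual hypercube reduction (see Tsybakov, 2009). Call two points of $\{\pm1\}^d$ *far* if they differ in at least $d/4$ coordinates.

**Lemma 3 (Reduction).** *Let $W_\theta$, $\theta\in\{\pm1\}^d$, satisfy $1+\chi^2(P^N_{W_\theta}\|P_*)\le e^{d/16}$ for some law $P_*$. Put $Q_\theta=P^m_{W_\theta}$, and let $\hat Q$ be any estimator.*

*(i) If $H^2(Q_\theta,Q_{\theta'})\ge\delta$ for all far pairs, then $\max_\theta\mathbb EH^2(\hat Q,Q_\theta)\gtrsim\delta$.*

*(ii) If $d\to\infty$ and $\mathrm{TV}(Q_\theta,Q_{\theta'})\to1$ uniformly over far pairs, then $\max_\theta\mathbb E\,\mathrm{TV}(\hat Q,Q_\theta)\to1$.*

*Proof.* Take $\theta$ uniform. If the data came from $P_*$, any guess would fail to be far from $\theta$ with probability at most $e^{-d/8}$. By Cauchy–Schwarz, the actual probability is at most $e^{-d/32}$. Hence two independent posterior draws are far with probability at least $1-e^{-d/32}$. The triangle inequality gives (i).

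For (ii), take $J$ posterior draws. Nonnegative numbers satisfy $\sum_j\min(q,q_j)\le q+\sum_{j<l}\min(q_j,q_l)$. Summing this over graphs and taking expectations gives $\mathbb E[1-\mathrm{TV}(\hat Q,Q_\theta)]\le1/J+J\cdot o(1)$. Let $J$ grow slowly. ∎

Fix a smooth nonzero $\varphi$ supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi(t)\,dt=\int t\varphi(t)\,dt=0$. For $a=1,\dots,k$, put $\varphi_a(t)=\varphi(kt-a+1)$. All our examples perturb
$$W_0(u,v)=(1+u+v)/4.$$

Take $k=\lfloor c\min\{\sqrt m,N^{1/3}\}\rfloor$ and $\rho=c\sqrt{k/N}$, with $c$ a small constant. Let $q_\theta$ be the quantile function of the density $f_\theta=1+\rho\sum_a\theta_a\varphi_a$ on $[0,1]$, and set
$$W_\theta(u,v)=W_0(q_\theta(u),q_\theta(v)).$$
Since $\rho k\le c$, these graphons lie in $\mathcal W_2$. They use the fixed kernel $W_0$ with types $y_i\sim f_\theta$. Relative to $P^N_{W_0}$ we therefore have $1+\chi^2\le(1+\rho^2)^N\le e^{k/16}$.

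Let $\theta,\theta'$ be far, and put $\psi=\sum_a(\theta_a-\theta_a')\varphi_a/2$, so that $\int\psi^2\gtrsim1$. In the $m$-node graph, fix disjoint sets $R,T$ of size $r=\lfloor m/2\rfloor$. Define
$$\hat y_i=\frac4r\sum_{j\in R}G_{ij}-\frac32,\qquad\Lambda=\sum_{i\in T}\psi(\hat y_i).\tag{5}$$

*The means of $\Lambda$.* Every $f_\theta$ has mean $1/2$. The law of $\hat y_i$ given $y_i$ is therefore free of $\theta$, with mean $y_i$ and variance $O(1/m)$. So $\bar\psi(y)=\mathbb E[\psi(\hat y_i)\mid y_i=y]$ is within $O(k/\sqrt m)$ of $\psi(y)$. For small $c$,
$$\mathbb E_\theta\Lambda-\mathbb E_{\theta'}\Lambda=2r\rho\int\bar\psi\,\psi\gtrsim m\rho.$$

*The variance of $\Lambda$.* Given $(y_j)_{j\in R}$, the summands are i.i.d. and bounded. Their mean is
$$M=\int_0^1\Psi(p(y))f_\theta(y)\,dy,\qquad p_j(y)=(1+y+y_j)/4,$$
where $\Psi(p)$ is the mean of $\psi(\hat y_i)$ for independent edges with probabilities $p_j$. Since $f_\theta$ and $f_\theta'$ are bounded, integration by parts gives
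$$\sum_j\frac{\partial M}{\partial y_j}=\int_0^1\Big(\frac d{dy}\Psi(p(y))\Big)f_\theta(y)\,dy=O(1).$$
The function $\Psi$ is symmetric and multilinear, so
$$|\partial_j\Psi-\partial_l\Psi|=|(p_l-p_j)\,\partial_j\partial_l\Psi|\le16\|\psi''\|_\infty/r^2\lesssim1/m.$$
Thus the $r$ derivatives of $M$ have a bounded sum and differ from one another by $O(1/m)$. Each is therefore $O(1/m)$. Efron–Stein gives $\operatorname{Var}M\lesssim1/m$, and so $\operatorname{Var}\Lambda\le r+r^2\operatorname{Var}M\lesssim m$. The same holds under $\theta'$.

If a statistic has mean gap $D$ and variance at most $V$ under two laws, Cauchy–Schwarz gives $H^2\ge D^2/(4V+D^2)$. Hence far pairs satisfy
$$H^2\gtrsim\min\{1,m\rho^2\}\asymp\min\{1,m^{3/2}/N\}.$$
Lemma 3(i) completes the proof of Theorem 1. ∎

## 5 SMOOTHER GRAPHONS AND USVT-A

Beyond two derivatives, the threshold moves with the smoothness.

**Theorem 2 (Smooth graphons).** *Let $s\ge2$ be an integer, and let $N\to\infty$.*

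*(i) If $m/N^{s/(s+1)}\to\infty$, then $\inf_{\hat Q}\sup_{W\in\mathcal W_s}\mathbb E\,\mathrm{TV}(\hat Q,P_W^m)\to1$.*

*(ii) There is a graphon estimator $\tilde W$ such that, for large $N$ and all $m$,*
$$\sup_{W\in\mathcal W_s}\mathbb EH^2(P^m_{\tilde W},P_W^m)\le(\log N)^C\,m\,N^{-s/(s+1)}.$$

USVT (Chatterjee, 2015) keeps the terms of the singular value decomposition of $A$ with singular value at least $1.01\sqrt N$, and clips the entries to $[0,1]$. Let $W_{\rm U}$ be the step graphon of this matrix on $N$ equal intervals. USVT-A orders the nodes by degree, but the law $P^m_{W_{\rm U}}$ is the same for every order.

**Theorem 3 (Failure of USVT-A).** *There are graphons $W_N\in\mathcal W_2$ such that, if $A\sim P^N_{W_N}$ and $m/N^{2/5}\to\infty$, then $\mathrm{TV}(P^m_{W_{\rm U}},P^m_{W_N})\to1$ in probability.*

### 5.1 Perturbations that preserve the degree function

Both negative results use the same construction. For a symmetric matrix $\theta\in\{0,\pm1\}^{k\times k}$, put
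$$\Delta_\theta(u,v)=\varepsilon\sum_{a,b}\theta_{ab}\varphi_a(u)\varphi_b(v),\qquad\varepsilon=ck^{-s}.$$
For small $c$, the graphon $W_0+\Delta_\theta$ lies in $\mathcal W_s$. It has the same degree function as $W_0$.

**Lemma 4 (Detection).** *Suppose that $k/\sqrt m\to0$ and $m\varepsilon\to\infty$. Then $\mathrm{TV}(P^m_{W_0+\Delta_\theta},P^m_{W_0+\Delta_{\theta'}})\to1$, uniformly over $\theta,\theta'$ that differ in at least $k^2/8$ entries.*

*Proof.* Take disjoint sets $R,S,T$ of $r=\lfloor m/3\rfloor$ nodes, and define $\hat y_i$ from $R$ as in (5). Under both laws, $\hat y_i$ estimates the uniform latent variable $y_i$ with mean squared error $O(1/m)$.

Put $\delta=\Delta_\theta-\Delta_{\theta'}$ and $\Gamma=(\delta(y_i,y_j))_{i\in S,j\in T}$. Then $\|\delta\|_2\asymp\varepsilon$, and $\|\Gamma\|_F^2=(1+o_P(1))r^2\|\delta\|_2^2$ by Chebyshev's inequality.

Let $\hat\Gamma$ be the orthogonal projection of $(\delta(\hat y_i,\hat y_j))$ onto the matrices with zero row and column sums. The function $\delta$ is $O(k\varepsilon)$-Lipschitz. It also has zero marginals, so the row and column means of $\Gamma$ have second moment $O(\varepsilon^2/r)$. Together these facts give $\|\hat\Gamma-\Gamma\|_F=o_P(r\varepsilon)$.

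Consider the statistic
$$\sum_{i\in S,\,j\in T}\big(G_{ij}-\Delta_{\theta'}(\hat y_i,\hat y_j)\big)\hat\Gamma_{ij},$$
and condition on the latent variables and the edges to $R$. The additive kernel $W_0$ is orthogonal to $\hat\Gamma$. The conditional mean is therefore $o_P(r^2\varepsilon^2)$ under $\theta'$ and $(1+o_P(1))r^2\|\delta\|_2^2$ under $\theta$. The conditional standard deviation is $O(r\varepsilon)=o(r^2\varepsilon^2)$. Thresholding at $r^2\|\delta\|_2^2/2$ separates the laws. ∎

*Proof of Theorem 2(i).* Take $k=\lceil N^{1/(s+1)}\rceil$ and all symmetric sign matrices, so that $d=k(k+1)/2$. Revealing the latent variables gives $1+\chi^2\le\exp(CN^2\varepsilon^2)\le e^{d/16}$ relative to $P^N_{W_0}$, for small $c$. The hypothesis gives $m\varepsilon\to\infty$. It also gives $k^2/m\to0$, because $s\ge2$. Apply Lemmas 4 and 3(ii). ∎

*Proof of Theorem 3.* Take $s=2$, and let $k$ be the power of two in $(N^{1/5}/2,N^{1/5}]$. Let $\theta$ be the symmetric Sylvester–Hadamard matrix, whose operator norm is $\sqrt k$. Set $W_N=W_0+\Delta_\theta$.

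W.o.p. each of the $k$ bins contains at most $2N/k$ latent variables. Then, for small $c$,
$$\|(\Delta_\theta(U_i,U_j))\|_{\rm op}\le\varepsilon\sqrt k\cdot2N/k\le0.002\sqrt N.$$
A symmetric matrix whose upper triangular entries are independent, centered, bounded by 1 and of variance at most $1/4$ has norm at most $(1+o_P(1))\sqrt N$ (Vu, 2007). So the rank-two matrix $P_0=(W_0(U_i,U_j))$ satisfies $\|A-P_0\|_{\rm op}\le1.005\sqrt N$ with probability tending to one.

By Weyl's inequality, USVT then keeps at most two terms. Before clipping, its output differs from $P_0$ by a matrix of rank at most four and norm at most $2.015\sqrt N$. Its squared Frobenius distance from $P_0$ is thus $O(N)$, and clipping only reduces this distance. Ordering the nodes by their latent variables gives $\|W_{\rm U}-W_0\|_2^2=O_P(1/N)$.

Put $m'=\min\{m,\lfloor N^{9/20}\rfloor\}$. By (1), $\mathrm{TV}(P^{m'}_{W_{\rm U}},P^{m'}_{W_0})\to0$ in probability. By Lemma 4 with $\theta'=0$, $\mathrm{TV}(P^{m'}_{W_0},P^{m'}_{W_N})\to1$. Finally, total variation is nondecreasing in the number of nodes. ∎

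### 5.2 Proof of Theorem 2(ii)

We use the degrees themselves as coordinates, and estimate the type density and the kernel separately. In this proof, $a\lessapprox b$ means $a\le(\log N)^Cb$ w.o.p. Put $\tau=(\log N)/\sqrt N$. We may assume $m\le N^{s/(s+1)}$.

**Coordinates.** Take disjoint sets $R,S,T$ of $r=\lfloor N/3\rfloor$ observed nodes, and condition on $(U_j)_{j\in R}$. Let $\gamma(u)=r^{-1}\sum_{j\in R}W(u,U_j)$. Since $\partial_1W$ is Lipschitz, Hoeffding's inequality on a finite grid gives $\gamma'\ge1/(2L)$ w.o.p.

The types $x_i=\gamma(U_i)$ then have a density $f\asymp1$ on an interval $[x_-,x_+]$, with $s-1$ bounded derivatives. Moreover $P_W^m=Q(f,w)$, where $w(x,y)=W(\gamma^{-1}(x),\gamma^{-1}(y))$ has $s$ bounded derivatives. Extend $w$ symmetrically to the plane with comparable derivative bounds.

For $i\in S\cup T$, we observe $X_i=r^{-1}\sum_{j\in R}A_{ij}$. It has conditional mean $x_i$, and $|X_i-x_i|\le\tau$ w.o.p. We claim that, if $\phi$ has total variation $O(1)$ and is supported in $[x_-+2\tau,x_+-2\tau]$, then
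$$\Big|\mathbb E\phi(X_i)-\int\phi f\Big|\lesssim\tau^2,\qquad\big|\mathbb E[(X_i-x_i)\phi(X_i)]\big|\lesssim\tau^2.\tag{6}$$

For the first bound, take $t$ in this interval and write
$$\mathbb P(X_i\le t)-\int_{x_-}^tf=\int\big(\mathbb P(X_i\le t\mid x_i=x)-1_{x\le t}\big)f(x)\,dx.$$
Up to a negligible error, only $|x-t|\le\tau$ contributes. By Berry–Esseen, the conditional probability is $\Phi(\sqrt r(t-x)/\sigma(x))+O(N^{-1/2})$, where $\sigma\asymp1$ is Lipschitz. Replacing $\sigma(x)$ and $f(x)$ by their values at $t$ changes the integrand by $O(\tau)$. What remains is odd about $t$, so the difference above is $O(\tau^2)$. Integration by parts gives the first bound.

For the second bound, replace $\phi(X_i)$ by $\phi(X_i)-\phi(x_i)$, which leaves the expectation unchanged. Then note that the variation of $\phi$ on $[x-\tau,x+\tau]$ integrates over $x$ to $O(\tau)$.

**Density.** Let $t_-=\min_{i\in S}X_i+3\tau$ and $t_+=\max_{i\in S}X_i-3\tau$. W.o.p. these points lie inside $[x_-,x_+]$, between $2\tau$ and $5\tau$ from its ends. They take polynomially many values, so a union bound lets us treat them as fixed. Divide $[t_-,t_+]$ into $\lceil N^{1/(s+1)}\rceil$ cells of equal length $h$. Then $1/(Nh)\asymp h^s$.

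On each cell, let $\hat f$ be the projection density estimator of degree $s-1$ based on $(X_i)_{i\in S}$, in the rescaled Legendre basis. By (6), Bernstein's inequality and Taylor's theorem,
$$|\hat f-f|\lessapprox(Nh)^{-1/2}+\tau^2/h+h^{s-1}\lessapprox h^{s/2}.$$

Continue $\hat f$ as a constant to the left of $t_-$, until the added mass equals the empirical mass there. Do the same on the right. W.o.p. the result is a probability density.

Each of these two empirical masses has mean $O(\tau)$. It differs from the corresponding mass of $f$ by $\lessapprox\sqrt{\tau/N}+\tau^2$. The endpoints of the support of $\hat f$ therefore satisfy
$$|\hat x_\pm-x_\pm|\lessapprox\sqrt{\tau/N}+\tau h^{s/2}+\tau^2\lessapprox N^{-3/4}.\tag{7}$$
The bound $|\hat f-f|\lessapprox h^{s/2}$ extends to the whole common support.

**Kernel.** On each product of two cells, regress $A_{ij}$, for $i\in S$ and $j\in T$, on polynomials in $(X_i,X_j)$ of degree below $s$ in each variable. After division by $(rh)^2$, the Gram matrix is a tensor product of two one-dimensional Gram matrices. By (6) and Bernstein's inequality, its eigenvalues are of constant order w.o.p.

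Subtracting a Taylor polynomial of $w$ from the responses leaves
$$[A_{ij}-w(x_i,x_j)]+(x_i-X_i)\,\partial_1w(X_i,X_j)+(x_j-X_j)\,\partial_2w(X_i,X_j)+O(\tau^2+h^s).$$
We bound the normalized inner product of each term with a basis function. The first gives $\lessapprox1/(Nh)$, by Hoeffding's inequality. For the second, fix $X_j$ and sum over $i$, dividing by $rh$. The mean is $O(\tau^2/h)$ by (6), and the fluctuation is $\lessapprox\tau/\sqrt{Nh}$ by Bernstein's inequality. The third term is symmetric to the second.

All these quantities are $\lessapprox h^s$, so the fit satisfies $|\hat w-w|\lessapprox h^s$. Since $\tau=o(h)$, continuing the outermost polynomials preserves this bound on $[\hat x_-,\hat x_+]^2$. Symmetrize $\hat w$ and clip it to $[0,1]$. Let $\tilde W$ be $\hat w$ composed in each argument with the quantile function of $\hat f$. If any step is undefined, set $\tilde W=1/2$.

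**Comparison.** By (1), replacing $\hat w$ by $w$ in $P^m_{\tilde W}=Q(\hat f,\hat w)$ costs $\lessapprox m^2h^{2s}$ in squared Hellinger distance. Next restrict $f$ and $\hat f$ to their common support and renormalize. By (7), the models before and after restriction are regular, and Lemma 2(i) bounds each cost by $\lessapprox m^{3/2}N^{-3/2}$. By (1), passing between the two restricted densities costs $\lessapprox mh^s$. Every term is $\lessapprox mN^{-s/(s+1)}$. ∎

## 6 HYPOTHESIS TESTING

Yang et al. calibrate a test by simulating from a fully specified null graphon. Our results cover a null graphon that has itself been estimated.

Suppose that an independent network with $m$ nodes is observed, and we test whether it comes from the same ExGM as $A$. Choose any rejection region $\mathcal C(A)$ with $P^m_{\hat W}(\mathcal C(A))\le\alpha$. It may be based on their $L^2$ statistic, or on any other statistic selected after inspecting $A$. Under the null hypothesis with $W\in\mathcal W_1$, Theorem 1 bounds the type I error by
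$$\alpha+\mathbb E\,\mathrm{TV}(P^m_{\hat W},P^m_W)\le\alpha+Cm^{3/4}N^{-1/2}.$$
One fit thus calibrates all tests when $m=o(N^{2/3})$, and no limit theorem for the statistic is needed.

When $m\gg N^{2/3}$, no fit has this property, even on $\mathcal W_2$. By Theorem 2(i), there are graphons and regions whose simulated probability is at most $\alpha$ while their type I error tends to one. These regions depend on the true graphon, so the lower bound does not prevent the calibration of a particular statistic.

## 7 DISCUSSION

We now compare these results with earlier work.

Chan and Airoldi (2014) introduced the sorted histogram, and Borgs et al. (2015) proved degree sorting consistent for atomless degree distributions. Gao, Lu and Zhou (2015) and Klopp, Tsybakov and Verzelen (2017) obtained squared error $O((\log N)/N)$ for Lipschitz graphons, for the probability matrix and for the graphon up to relabeling, respectively. Janson (2010) turns edge-by-edge errors into closeness of graph laws, as in (1). Together these results yield faithful simulation for $m=o(\sqrt{N/\log N})$, the best range we can derive from published bounds. Going further requires using the fact that the simulated types are hidden.

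The closest work in purpose concerns network resampling. Bhattacharyya and Bickel (2015) and Green and Shalizi (2017) approximate the laws of centered motif densities, and the latter use a histogram graphon among other fits. Lunde and Sarkar (2019) prove that subsampling with $m=o(N)$ is valid for statistics that have a limit law. These results treat one statistic at a time, whereas P3 treats all events together. Jiang et al. (2026) study the distance between synthetic and true network laws in a logistic latent embedding model. The distinction in Remark 1 parallels that between learning and sample amplification (Axelrod et al., 2022).

Several of our tools are standard. The two-copy $\chi^2$ calculation follows Ingster and Suslina (2003). The fact that noise brings an empirical measure closer to its population is studied by Goldfeld et al. (2020) for independent Gaussian observations. Lemma 2 provides a counterpart for graphs, where all nodes are observed through one another.

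### 7.1 Concluding remarks

On the classes $\mathcal W_s$, the largest size that can be simulated faithfully has exponent $\max\{2/3,\,s/(s+1)\}$. The risk is determined up to constants for $s\le2$, while a logarithmic gap in the threshold remains for $s\ge3$. For USVT-A we prove failure beyond $N^{2/5}$, and we do not claim that it reaches this size.

The lower bounds are worst-case statements, with graphons that depend on $N$. For suitable $L$, the upper bounds cover the logistic example of Yang et al. They do not cover the quadratic example $(u^2+v^2)/4$, which vanishes at the origin and has a degree function with zero slope there. We leave such graphons, and sparse networks, open.

## References

B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

S. Bhattacharyya and P. J. Bickel. Subsampling bootstrap of count features of networks. *Annals of Statistics*, 43, 2015.

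P. J. Bickel and A. Chen. A nonparametric view of network models and Newman–Girvan and other modularities. *Proceedings of the National Academy of Sciences*, 106, 2009.

C. Borgs, J. T. Chayes, H. Cohn, and S. Ganguly. Consistent nonparametric estimation for heavy-tailed sparse graphs. arXiv:1508.06675, 2015.

S. H. Chan and E. M. Airoldi. A consistent histogram estimator for exchangeable graph models. *JMLR W&CP*, 32, 2014.

S. Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 43, 2015.

C. Gao, Y. Lu, and H. H. Zhou. Rate-optimal graphon estimation. *Annals of Statistics*, 43, 2015.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 66, 2020.

A. Green and C. R. Shalizi. Bootstrapping exchangeable random graphs. arXiv:1711.00813, 2017.

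W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. Janson. Asymptotic equivalence and contiguity of some random graphs. *Random Structures & Algorithms*, 36, 2010.

F. Jiang, Y. Bu, S. Wu, G. Xu, and J. Zhu. Efficient synthetic network generation via latent embedding reconstruction. arXiv:2606.00934, 2026.

O. Klopp, A. B. Tsybakov, and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Annals of Statistics*, 45, 2017.

R. Lunde and P. Sarkar. Subsampling sparse graphons under minimal assumptions. arXiv:1907.12528, 2019.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

V. H. Vu. Spectral norm of random matrices. *Combinatorica*, 27, 2007.

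J. J. Yang, Q. Han, and E. M. Airoldi. Nonparametric estimation and testing of exchangeable graph models. *JMLR W&CP*, 33, 2014.
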